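# A Short Proof of Posterior Consistency for Bayesian Bridge Regression Under a Sharp Sparsity Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong posterior consistency of the Bayesian bridge prior was studied by Mallick and Yi (2018) through a criterion based on hypothesis tests and prior mass estimates. In this note, we give a short proof that needs neither. The setting is a normal linear model with known variance, $p_n=o(n)$ predictors, $q_n$ non-zero coefficients, and design singular values of order $\sqrt n$. For a prior with shape $\alpha\in(0,1]$ and scale $s_n$, a single change of variables yields strong consistency whenever $q_n^{1-\alpha/2}=o(ns_n^\alpha)$. The same device shows that this condition is necessary if consistency is to hold for all bounded coefficient vectors with $q_n$ non-zero entries. The theorem of Mallick and Yi follows as printed for $\alpha\ge 2/3$. It follows for every $\alpha\in(0,1)$ if $q_n^\alpha$ in their sparsity assumption is replaced by $q_n$, or just by $q_n^{1-\alpha/2}$. For $\alpha<2/3$, we show that the printed statement is false.

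**Keywords:** Bayesian Regularization; Bridge Regression; Change of Variables; Generalized Gaussian Prior; Posterior Consistency

## 1 Introduction

Suppose that an $n\times1$ response vector is generated by

$$y=X\beta+\epsilon,$$

where $X$ is a fixed $n\times p$ design matrix, $\beta$ is an unknown $p\times 1$ coefficient vector, and $\epsilon\sim N(0,\sigma^2I_n)$. Bridge regression (Frank and Friedman, 1993) penalizes the residual sum of squares by a multiple of

$$J(\beta)=\sum_{j=1}^p|\beta_j|^\alpha .$$

Its Bayesian counterpart (Polson et al., 2014; Mallick and Yi, 2018) uses the generalized Gaussian (GG) prior, whose density is proportional to $\exp\{-\lambda J(\beta)\}$. Theorem 2 of Mallick and Yi (2018) asserts that, for a particular choice of $\lambda$, the posterior is strongly consistent in a sparse model with $p=o(n)$.

Mallick and Yi rely on a criterion of Armagan et al. (2013), which follows the method of Schwartz (1965). That route constructs a test with exponentially small errors, bounds the numerator of the posterior, bounds the denominator through the prior mass of a shrinking ball, and finally estimates this mass. The criterion remains in use for newer priors (De Iorio et al., 2025; Aguilar et al., 2026). Related results for bridge priors are given by Xiang and Jones (2018) and, for $p>n$, by Ke and Fan (2021).

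Tests have been avoided for other priors. Castillo et al. (2015) work directly with the normal likelihood, using a lower bound on the denominator. Closest to our argument is that of Dalalyan et al. (2018), who treat the Laplace prior by an integration by parts that amounts to an infinitesimal dilation of the posterior. Their argument uses convexity of the penalty, which fails for $\alpha<1$.

We use a finite dilation. The posterior density at a point far from the truth is exponentially smaller than at the point halfway to the truth, while halving distances changes volume only by the factor $2^p=e^{o(n)}$. The normalizing constant cancels in this comparison, so nothing needs to be known about the denominator or the prior mass. Comparing a density with its dilate is a familiar device in the geometry of log-concave functions (see, e.g., Klartag and Milman, 2005), and our elementary bounds on $J$ are of the kind used for penalized estimators (see, e.g., Huang et al., 2008). The point of this note is that together they give a complete proof for the bridge posterior, which need not be log-concave.

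The argument also identifies the exact sparsity condition, and thereby shows that the published one must be corrected when $\alpha<2/3$. Section 2 lists the assumptions. Section 3 contains the consistency theorem and its proof. Section 4 gives the converse and the consequences for the theorem of Mallick and Yi. Two extensions appear in Section 5, and Section 6 concludes. Proofs of the converse and of one extension are in the appendices.

## 2 The Model

### 2.1 Likelihood And Prior

Let $y_n=X_n\beta_n^0+\epsilon_n$, where $X_n$ is $n\times p_n$ and $\epsilon_n\sim N(0,\sigma^2I_n)$ with $\sigma^2>0$ known. The errors are defined on a common probability space, with arbitrary dependence across $n$. Put $\Theta_n=\{j:\beta^0_{nj}\ne0\}$ and $q_n=|\Theta_n|$. Under the prior $\Pi_n$, the coefficients are independent with density

$$\frac{1}{2s_n\Gamma(1+1/\alpha)}\exp\{-(|\beta_{nj}|/s_n)^\alpha\},\tag{1}$$

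where $\alpha$ is fixed and $s_n>0$. We write $\lambda_n=s_n^{-\alpha}$ and use $\|\cdot\|$ for the Euclidean norm. The posterior is *strongly consistent* if, for every $r>0$,

$$\Pi_n(\|\beta_n-\beta_n^0\|>r\mid y_n)\to0\quad\text{almost surely.}$$

### 2.2 Assumptions

Mallick and Yi (2018) take $\alpha\in(0,1)$, $\rho\in(0,2)$, $C>0$, and

$$s_n=\frac{C}{\sqrt{p_n}\,n^{\rho/2}\log n}.\tag{2}$$

Their Theorem 2 asserts strong consistency under the following assumptions.

**(A1)** $p_n=o(n)$.

**(A2)** The extreme singular values $\Lambda_{n\min}$ and $\Lambda_{n\max}$ of $X_n$ satisfy
$$0<\Lambda_{\min}<\liminf_n\Lambda_{n\min}/\sqrt n\le\limsup_n\Lambda_{n\max}/\sqrt n<\Lambda_{\max}<\infty.$$

**(A3)** $\sup_{n,j}|\beta^0_{nj}|^\alpha<\infty$.

**(A4)** $q_n^\alpha=o(M_n)$, where $M_n=n^{1-\alpha\rho/2}/\{p_n^{\alpha/2}(\log n)^\alpha\}$.

We allow any sequence of scales and work with the sparsity condition

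**(S)** $q_n^{1-\alpha/2}=o(ns_n^\alpha)$, that is, $\lambda_nq_n^{1-\alpha/2}=o(n)$.

For the scale (2) we have $ns_n^\alpha=C^\alpha M_n$, so (S) and (A4) differ only in the exponent of $q_n$.

## 3 Posterior Consistency By A Change Of Variables

**Theorem 1.** *Let $0<\alpha\le1$. Under (A1), the lower bound in (A2), and (S), the posterior under the prior (1) is strongly consistent.*

**Proof:** Fix $r>0$, put $c=\Lambda_{\min}^2/(16\sigma^2)$, and drop the subscript $n$. By (A2) and (S), for all large $n$,

$$\Lambda_{n\min}\ge\Lambda_{\min}\sqrt n\qquad\text{and}\qquad\lambda q^{1-\alpha/2}\le cnr^{2-\alpha}.\tag{3}$$

Let $z$ be the orthogonal projection of $\epsilon/\sigma$ onto the column space of $X$, so that $\|z\|^2\sim\chi^2_p$. With $v=Xh/\sigma$, the posterior density $g$ of $h=\beta-\beta^0$ is proportional to $\exp\{z'v-\|v\|^2/2-\lambda J(\beta^0+h)\}$. Therefore

$$\log\frac{g(h)}{g(h/2)}=\frac{z'v}{2}-\frac{3\|v\|^2}{8}+\lambda\{J(\beta^0+h/2)-J(\beta^0+h)\}.\tag{4}$$

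Since $2z'v\le\|z\|^2+\|v\|^2$, the first two terms sum to at most

$$\|z\|^2/4-\|v\|^2/8\le\|z\|^2/4-2cn\|h\|^2.$$

In the difference of penalties, a coordinate $j\notin\Theta$ contributes $|h_j/2|^\alpha-|h_j|^\alpha\le0$. A coordinate $j\in\Theta$ contributes at most $|h_j|^\alpha$, because $|a+b|^\alpha\le|a|^\alpha+|b|^\alpha$. By Hölder's inequality,

$$J(\beta^0+h/2)-J(\beta^0+h)\le\sum_{j\in\Theta}|h_j|^\alpha\le q^{1-\alpha/2}\|h\|^\alpha.\tag{5}$$

For $\|h\|>r$, (3) and (5) bound the last term of (4) by $cn\|h\|^2$, and so

$$g(h)\le e^{\|z\|^2/4-cnr^2}\,g(h/2).$$

Integrate over $\|h\|>r$ and take expectations. As $\int_{\mathbb R^p}g(h/2)\,dh=2^p$ and $Ee^{\|z\|^2/4}=2^{p/2}$,

$$E\,\Pi(\|\beta-\beta^0\|>r\mid y)\le2^{3p/2}e^{-cnr^2}.\tag{6}$$

By (A1), the right side is summable in $n$. The posterior probabilities thus have an almost surely finite sum, and hence tend to zero almost surely. ∎

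## 4 Sharpness Of The Sparsity Condition

Halving toward the origin, instead of toward the truth, gives the converse.

**Theorem 2.** *Let $0<\alpha\le1$, assume (A1) and (A2), and let $s_n>0$ and integers $1\le q_n\le p_n$ be such that (S) fails. For $\delta>0$, let $\beta_n^0$ have its first $q_n$ entries equal to $\delta/\sqrt{q_n}$ and the rest zero, so that (A3) holds. If $\delta$ is small enough, then along a subsequence,*

$$\Pi_n(\|\beta_n-\beta_n^0\|\le\delta/2\mid y_n)\to0\quad\text{almost surely.}$$

*The whole sequence may be taken if $\liminf_n\lambda_nq_n^{1-\alpha/2}/n>0$.*

**Proof:** See Appendix A.

Thus, under (A1) and (A2), condition (S) holds exactly when the posterior is strongly consistent at every sequence of true vectors that has $q_n$ non-zero entries and satisfies (A3). Specializing to the scale (2) settles the statement of Mallick and Yi (2018) for every $\alpha\in(0,1)$.

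**Corollary 1.** *Let $\alpha\in(0,1)$, $\rho\in(0,2)$, and $C>0$, and use the prior (1) with scale (2).*

*(i) Under (A1) and (A2), the posterior is strongly consistent if $q_n^{1-\alpha/2}=o(M_n)$, and in particular if $q_n=o(M_n)$.*

*(ii) If $\alpha\ge2/3$, then (A1), (A2), and (A4) imply strong consistency.*

*(iii) If $\alpha<2/3$, there is a model satisfying (A1)–(A4), with $p_n\to\infty$ and $q_n/p_n\to0$, whose posterior is not consistent.*

**Proof:** Part (i) is Theorem 1 with $ns_n^\alpha=C^\alpha M_n$. Part (ii) follows because $1-\alpha/2\le\alpha$ for $\alpha\ge2/3$. For (iii), take, for large $n$,

$$q_n=\lceil n^{1-\alpha\rho/2}\rceil,\qquad p_n=\lceil q_n\log n\rceil,\qquad X_n'X_n=nI_{p_n}.$$

Since $0<1-\alpha\rho/2<1$, (A1) and (A2) hold, and $M_n\sim q_n^{1-\alpha/2}(\log n)^{-3\alpha/2}$. Hence

$$\frac{q_n^\alpha}{M_n}\sim q_n^{3\alpha/2-1}(\log n)^{3\alpha/2}\to0,\qquad\frac{q_n^{1-\alpha/2}}{M_n}\sim(\log n)^{3\alpha/2}\to\infty.$$

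So (A4) holds, while Theorem 2 supplies true vectors satisfying (A3) for which the posterior mass of a ball of fixed radius about the truth tends to zero. ∎

## 5 Extensions

### 5.1 Extension to Shrinking Neighborhoods

The bound (6) holds for every $n$ and $r$ satisfying (3), so the radius may depend on $n$. Choose $K>0$ with $cK^2\ge2$ and $cK^{2-\alpha}\ge1$, and set

$$r_n=K\left\{\sqrt{\frac{p_n+\log n}{n}}+\sqrt{q_n}\left(\frac{\lambda_n}{n}\right)^{1/(2-\alpha)}\right\}.$$

Under the assumptions of Theorem 1, $r_n\to0$, (3) holds with $r=r_n$ for large $n$, and the right side of (6) is at most $n^{-2}$. It follows that $\Pi_n(\|\beta_n-\beta_n^0\|>r_n\mid y_n)\to0$ almost surely. We do not claim that this rate is optimal.

### 5.2 Extension to Coefficients Bounded Away From Zero

The counterexample in Corollary 1 uses many small coefficients. Excluding these permits a weaker sparsity condition.

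**Proposition 1.** *Suppose that $|\beta^0_{nj}|\ge b_0>0$ for all $n$ and all $j\in\Theta_n$. Then Theorem 1 holds with (S) replaced by $\sqrt{q_n}=o(ns_n^\alpha)$.*

**Proof:** See Appendix B.

For such coefficients and the scale (2), assumptions (A1), (A2), and (A4) therefore suffice whenever $\alpha\ge1/2$. This includes $\alpha=1/2$, the value used in the numerical work of Mallick and Yi (2018).

## 6 Conclusion and Discussion

For a normal linear model with known variance, $p_n=o(n)$, and smallest singular value at least of order $\sqrt n$, we have derived strong consistency of the bridge posterior under (S) from one pointwise comparison of densities. The only distributional fact required is the moment generating function of a chi-squared variable. The proof uses neither boundedness of the true coefficients, nor an upper bound on the singular values, nor the special scale (2).

The theorem of Mallick and Yi (2018) is recovered as printed for $\alpha\ge2/3$. For smaller $\alpha$ it is false as printed, and by Theorem 2 the condition $q_n^{1-\alpha/2}=o(M_n)$ is the weakest assumption on $q_n$ that can replace (A4). We have not treated an unknown variance, a hyperprior on $\lambda_n$, or the case $p_n>n$, where the design is singular and the factor $2^{p_n}$ is no longer negligible.

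## Appendix A: Proof of Theorem 2

We use the inequality

$$|x|^\alpha\ge1-|x-1|,\qquad x\in\mathbb R.\tag{7}$$

On $[0,1]$ it says that $x^\alpha\ge x$. For $x<0$ the right side is negative, and for $x>1$ it is less than $1$.

Since (S) fails, there is $\eta>0$ such that $\lambda_nq_n^{1-\alpha/2}\ge\eta n$ for infinitely many $n$. Under the $\liminf$ condition, $\eta$ can be chosen so that this holds for all large $n$. Restrict attention to large $n$ with this property, and drop the subscript.

Let $z$ be as in the proof of Theorem 1, and put $w=X\beta^0/\sigma$ and $v=X\beta/\sigma$. The posterior density $f$ of $\beta$ is proportional to $\exp\{(z+w)'v-\|v\|^2/2-\lambda J(\beta)\}$. Using $z'v/2\le\|z\|^2/4+\|v\|^2/4$ and $w'v/2\le\|w\|^2/2+\|v\|^2/8$, we obtain

$$
\begin{aligned}
\log\frac{f(\beta)}{f(\beta/2)}&=\frac{(z+w)'v}{2}-\frac{3\|v\|^2}{8}-(1-2^{-\alpha})\lambda J(\beta)\\
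&\le\frac{\|z\|^2}{4}+\frac{\|w\|^2}{2}-(1-2^{-\alpha})\lambda J(\beta).
\end{aligned}\tag{8}
$$

As $\|\beta^0\|=\delta$, (A2) gives $\|w\|^2\le n\Lambda_{\max}^2\delta^2/\sigma^2$. Write $b=\delta/\sqrt q$. On the ball $\|\beta-\beta^0\|\le\delta/2$, (7) and the Cauchy–Schwarz inequality give

$$J(\beta)\ge b^\alpha\sum_{j=1}^q\left(1-\frac{|\beta_j-b|}{b}\right)\ge b^\alpha\left(q-\frac{\sqrt q\,\delta}{2b}\right)=\frac{\delta^\alpha q^{1-\alpha/2}}{2}.$$

On this ball, (8) is therefore at most $\|z\|^2/4-dn$, where

$$d=\frac{(1-2^{-\alpha})\eta\,\delta^\alpha}{2}-\frac{\Lambda_{\max}^2\delta^2}{2\sigma^2}.$$

Because $\alpha<2$, we have $d>0$ for all sufficiently small $\delta$. Integrating over the ball and taking expectations as in (6),

$$E\,\Pi(\|\beta-\beta^0\|\le\delta/2\mid y)\le2^{3p/2}e^{-dn}.$$

By (A1), this is summable over the selected $n$, which proves the almost sure convergence. ∎

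## Appendix B: Proof of Proposition 1

For $b\ne0$ and real $t$, we have $|b+t/2|\le\max(|b|,|b+t|)$. Applying (7) with $x=1+t/b$,

$$|b+t/2|^\alpha-|b+t|^\alpha\le\max\{0,\,|b|^\alpha-|b+t|^\alpha\}\le|b|^{\alpha-1}|t|.$$

By the Cauchy–Schwarz inequality, the left side of (5) is then at most $b_0^{\alpha-1}\sqrt q\,\|h\|$. The hypothesis gives $\lambda b_0^{\alpha-1}\sqrt q\le cnr$ for all large $n$. Hence the last term of (4) is again at most $cn\|h\|^2$ for $\|h\|>r$, and the rest of the proof of Theorem 1 applies unchanged. ∎
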